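# Robustifying Markowitz without uniform bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Härdle, Klochkov, Petukhina and Zhivotovskiy compute a minimum variance portfolio from estimates of the products $\Sigma w$ alone. With $T$ observations and effective rank $r$, their excess risk is of order $(r/T)^{1/2}$ up to a logarithm. Their proof needs an error bound that holds for all $w$ simultaneously. We determine what survives when the bound is known only for each $w$ separately, which is what a generic sub-Gaussian mean estimator provides. Consider rules that use only the estimated products, with an unrestricted number of assets, a well-diversified optimum and the most favorable confidence level. The minimax excess risk is then of order $(r/T)^{4/9}$ for positive semi-definite matrix estimators and $(r/T)^{2/5}$ for subgradients of convex risk estimators. For general estimators it does not tend to zero. The upper and lower bounds match up to absolute constants in the accuracy, confidence, effective rank and norm of the optimal weights. The exponent $4/9$ is also optimal among all estimators for stationary returns whose sample covariance obeys the Gaussian deviation bound for each fixed portfolio, at every failure probability down to $\exp(-T)$.

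## 1 Introduction

The portfolio theory of Markowitz (1952) requires the covariance matrix $\Sigma$ of asset returns, and an optimizer exploits the errors in any estimate of it (Michaud, 1989). A risk model can be accurate for every portfolio fixed in advance and still be wrong for the portfolio that it selects.

Härdle, Klochkov, Petukhina and Zhivotovskiy (2022), hereafter HKPZ, approach the global minimum variance (GMV) portfolio without estimating $\Sigma$. They run projected gradient descent (PGD) on a robust estimate $\hat a(w)$ of $\Sigma w$. For centered returns $X$, the vector $\Sigma w$ is the mean of $XX^\top w$. Hence, for i.i.d. returns with bounded kurtosis, any sub-Gaussian mean estimator gives for each fixed $w$, with probability at least $1-\delta$,
$$
\|\hat a(w)-\Sigma w\|\lesssim\|\Sigma\|\sqrt{\frac{\mathbf r(\Sigma)+\log(1/\delta)}{T}}\,\|w\|. \tag{1}
$$
Here $\mathbf r(\Sigma)$ is the effective rank. The PGD iterates depend on the data, so HKPZ go further. Their Proposition 2.1 uses independence and the structure of median-of-means to obtain (1), up to a logarithm, for all $w$ at once.

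Can this step be avoided? If (1) were enough, their guarantee would extend to every estimator and every time series model for which a single portfolio can be analyzed. We show that it is not enough, and we find the exact loss. Our contribution has three parts.

- We determine the minimax excess risk of rules based on a pointwise accurate $\hat a$. The exponent $1/2$ becomes $4/9$ if $\hat a$ is a positive semi-definite matrix, and $2/5$ if it is a subgradient of a convex function. A ridge penalty attains both rates.
- Without such structure no dimension-free guarantee exists, even at effective rank two and arbitrarily high pointwise accuracy.
- We construct stationary, conditionally Gaussian returns whose sample covariance satisfies (1) for all $\delta\ge\exp(-T)$. For these returns no estimator beats the exponent $4/9$, even with access to the whole sample.

The uniform bound is therefore necessary for the rate of HKPZ. Their results for i.i.d. returns are not affected.

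### 1.1 Notation

The symbols $\lesssim$, $\gtrsim$ and $\sim$ hide absolute constants. We use $\|\cdot\|$ for the Euclidean and spectral norms, $P_V$ for the orthogonal projector onto $V$, and $x^{\otimes2}=xx^\top$. The effective rank is $\mathbf r(\Sigma)=\operatorname{Tr}(\Sigma)/\|\Sigma\|$. There are $N$ assets, and $\mathbf e=(1,\dots,1)^\top/\sqrt N$. Given a bound $r$ on the effective rank and a failure probability $\delta$, we put
$$
k=\log(1/\delta),\qquad \varrho=r/k .
$$

## 2 Global Minimum Variance portfolios and pointwise accuracy

The GMV portfolio $w^*$ minimizes $R(w;\Sigma)=\frac12w^\top\Sigma w$ over weights that sum to one. We fix the scale by $\|\Sigma\|=1$ and represent a portfolio by $\theta=\sqrt N w$, so that the budget constraint is $\theta^\top\mathbf e=1$. The normalized excess risk is
$$
\mathcal E(\theta;\Sigma)=2N\{R(w;\Sigma)-R(w^*;\Sigma)\}=(\theta-\theta^*)^\top\Sigma(\theta-\theta^*).
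$$
The equally weighted (EW) portfolio $\theta=\mathbf e$ has $\mathcal E\le1$.

Let $\mathcal S(r,L)$ consist of the covariance matrices, of any dimension, with $\|\Sigma\|=1$, $\operatorname{Tr}(\Sigma)\le r$, and a GMV portfolio satisfying $\|\theta^*\|^2=N\|w^*\|^2\le L$. A well-diversified optimum corresponds to bounded $L$.

**Definition 2.1.** Let $\hat a:\mathbb R^N\to\mathbb R^N$ be a jointly measurable random map. A vector $w$ is *accurate* if $\|\hat a(w)-\Sigma w\|\le\Delta\|w\|$. The map is *$(\Delta,\delta)$-uniform* if, with probability at least $1-\delta$, all vectors are accurate. It is *$(\Delta,\delta)$-pointwise* if each fixed vector is accurate with probability at least $1-\delta$.

We compare uniform maps with three classes of pointwise maps:

- *linear* maps, $\hat a(w)=\hat\Sigma w$ with a symmetric $\hat\Sigma\succeq0$;
- *convex* maps, $\hat a(w)\in\partial\hat R(w)$ for a convex function $\hat R:\mathbb R^N\to\mathbb R$, such as a Huber-type risk estimate;
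- *general* maps, with no further restriction.

A *rule* turns $\hat a$ into a portfolio. It may be randomized, may inspect the entire map, and knows $\Delta,\delta,r,L$. For each class, let $\mathcal M$ be the infimum of those $\rho$ for which some rule guarantees $\mathsf P(\mathcal E\le\rho)\ge4/5$ for every $\Sigma\in\mathcal S(r,L)$ and every map in the class.

**Theorem 2.1.** *Let $r\ge4$, $L\ge2$, $0<\Delta\le1$ and $0<\delta\le10^{-4}$. Define*
$$
\psi_{\rm lin}=\min\big\{\Delta^{2/3},\max(\Delta,\Delta^{8/9}\varrho^{1/9})\big\},\qquad
\psi_{\rm cvx}=\min\big\{\Delta^{2/3},\max(\Delta,\Delta^{4/5}\varrho^{1/5})\big\}.
$$
*Then*
$$
\mathcal M_{\rm unif}\sim\min\{1,L\Delta\},\quad
\mathcal M_{\rm lin}\sim\min\{1,L\psi_{\rm lin}\},\quad
\mathcal M_{\rm cvx}\sim\min\{1,L\psi_{\rm cvx}\},\quad
\mathcal M_{\rm gen}\sim1 .
$$

The upper bound on $\mathcal M_{\rm unif}$ is Lemma 4.1 of HKPZ. In our notation it says that, if all vectors are accurate, then $\lfloor1/\Delta\rfloor$ PGD steps of unit size from the EW portfolio give $\mathcal E\lesssim L\Delta$. All other bounds are proved below. The lower bounds cover PGD with any step sizes and stopping rule.

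For $\Delta=\sqrt{(r+k)/T}\le1$ as in (1), and bounded $L$, the rates are as follows.

| Estimator of $\Sigma w$ | Fixed $\delta$ | Best $\delta$, given by $\log(1/\delta)\sim r$ |
|---|---|---|
| uniform | $(r/T)^{1/2}$ | $(r/T)^{1/2}$ |
| pointwise, linear | $\min\{r^{5/9}T^{-4/9},(r/T)^{1/3}\}$ | $(r/T)^{4/9}$ |
| pointwise, convex | $\min\{r^{3/5}T^{-2/5},(r/T)^{1/3}\}$ | $(r/T)^{2/5}$ |
| pointwise, general | $1$ | $1$ |

The loss is polynomial in $T$ even when the effective rank is bounded, as in the equity data of HKPZ.

### 2.1 Recent advances on pointwise and uniform bounds

Sub-Gaussian mean estimators were constructed by Lugosi and Mendelson (2019), and the algorithm used by HKPZ is due to Hopkins, Li and Zhang (2020). Uniform covariance bounds in terms of the effective rank are known for i.i.d. Gaussian data (Koltchinskii and Lounici, 2017) and for i.i.d. heavy-tailed data (Abdalla and Zhivotovskiy, 2022).

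Several results suggest that uniformity might be dispensable. In fixed dimension, the convexity lemma turns pointwise convergence of convex objectives into convergence of their minimizers (Andersen and Gill, 1982; Pollard, 1991). The convex case of Theorem 2.1 is a sharp dimension-free counterpart for gradients and a quadratic limit. Fonseca (2026) observes that, to first order, the plug-in GMV portfolio depends on the covariance error only through its action on $w^*$. Our linear case shows that control of this action does not give the dimension-free rate.

In stochastic convex optimization, uniform convergence can fail while regularization still gives the optimal rate (Shalev-Shwartz et al., 2009; Feldman, 2016). That argument uses independent observations, as does the sample splitting of Prasad et al. (2020). The distinction between "for each" and "for all" guarantees is also familiar in sketching (Hardt and Woodruff, 2013; Andoni et al., 2016). To our knowledge, the minimax excess risk under a pointwise guarantee has not been determined before.

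### 2.2 Ridge penalty for portfolio optimization

For the upper bounds we penalize the norm of the weights, in the spirit of DeMiguel et al. (2009). For $\lambda\in[\Delta,1]$, put
$$
\hat\theta=\operatorname*{argmin}_{\theta^\top\mathbf e=1}\Big\{\hat R(\theta)+\frac\lambda2\|\theta\|^2\Big\},\qquad
\theta_\lambda=\operatorname*{argmin}_{\theta^\top\mathbf e=1}\big\{\theta^\top\Sigma\theta+\lambda\|\theta\|^2\big\}.
$$
The map $\hat a$ determines $\hat R$ up to a constant, so $\hat\theta$ is a rule. Write $h=\hat\theta-\theta_\lambda$ and $D=\Delta\sqrt L/\lambda\le\sqrt L$. We begin with a deterministic statement.

**Lemma 2.1.** *Let $\Sigma\in\mathcal S(r,L)$ and let $\hat a$ be a convex map. Then $\|\theta_\lambda\|^2\le L$ and $\mathcal E(\hat\theta;\Sigma)\le2\lambda L+2h^\top\Sigma h$. If $x\perp\mathbf e$ and $\theta_\lambda+x$ is accurate, then*
$$
(\Sigma x+\lambda h)^\top(h-x)\le\Delta\,\|\theta_\lambda+x\|\,\|h-x\|. \tag{2}
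$$
*In particular, $\|h\|\le D$ if $\theta_\lambda$ is accurate.*

To control $h^\top\Sigma h$ we need accurate vectors that are correlated with the random direction $h$. The next lemma finds them by a Gaussian change of measure, an idea from PAC-Bayesian analysis (Catoni and Giulini, 2017).

**Lemma 2.2.** *Let $\hat a$ be $(\Delta,\delta)$-pointwise with $\delta\le10^{-4}$, and let $\operatorname{Tr}(\Sigma)\le r$. Fix $x_0\in\mathbb R^N$, a subspace $V$ of dimension $d$, and $\nu>0$. With probability at least $1-\sqrt\delta$, for every $\xi\in\mathbb R^N$ and every $m\in V$ with $\|m\|\le\nu\sqrt k/2$, there is $g\in V$ such that $x_0+m+g$ is accurate and*
$$
\xi^\top g\ge0,\qquad\|g\|^2\le20\nu^2d,\qquad g^\top\Sigma g\le20\nu^2r .
$$

### 2.3 Markets that share a risk model

For the lower bounds we find one map that is a valid estimate in several incompatible markets. The reduction is the usual invariant prior argument.

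**Lemma 2.3.** *Let $\Sigma_1,\dots,\Sigma_n\in\mathcal S(r,L)$ satisfy $\max_j\mathcal E(\theta;\Sigma_j)\ge\rho$ for every portfolio $\theta$. Let $U_j$ be Haar distributed on a compact group of orthogonal matrices that fix $\mathbf e$ and commute with $\Sigma_j$. Suppose a deterministic map $a_0$ satisfies, for all $j$ and $w$,*
$$
\mathsf P\big(\|a_0(U_jw)-\Sigma_jU_jw\|>\Delta\|w\|\big)\le\delta. \tag{3}
$$
*Then for every rule there are $\Sigma\in\mathcal S(r,L)$ and a $(\Delta,\delta)$-pointwise map $\hat a(w)=Wa_0(W^\top w)$, with $W$ random and orthogonal, such that $\mathsf P(\mathcal E\ge\rho)\ge1/n$.*

Most of our examples use the following pair of markets. Put $c_0=10^{-3}$. For a target rate $\psi\in[\Delta,\Delta^{2/3}]$, define
$$
\lambda=c_0\psi,\quad s=\frac{c_0\psi^3}{\Delta^2},\quad\varepsilon=\frac{\Delta}{4\psi},\quad d=\Big\lfloor\frac r{2s}\Big\rfloor,\quad B^2=\frac12\min\{L,1/\lambda\}.
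$$
For $r\ge4$ these parameters satisfy
$$
\lambda=16s\varepsilon^2\le s\le c_0,\qquad\varepsilon\le\tfrac14,\qquad\lambda\varepsilon=c_0\Delta/4,\qquad d\ge\max\{2,r/(4s)\}.
$$
Let $\mathbf e,f_0,f_1,f_2,f_3$ be orthonormal, and let $F_+,F_-$ be subspaces of dimension $d-1$ orthogonal to these five vectors. Put
$$
v_\pm=\sqrt{1-\varepsilon^2}\,f_3\mp\varepsilon f_2,\qquad a_\pm=f_2\pm\varepsilon v_\pm,\qquad V_\pm=\operatorname{span}(v_\pm)\oplus F_\pm .
$$
Thus $a_\pm$ is the projection of $f_2$ onto $V_\pm^\perp$. Finally, let
$$
A(a)=f_0^{\otimes2}+\lambda\big[(f_1-B\mathbf e)^{\otimes2}+(a-f_1)^{\otimes2}+a^{\otimes2}\big],\qquad
\Sigma_\pm=A(a_\pm)+sP_{V_\pm}. \tag{4}
$$
In each market the investor should hedge along $a_\pm$ and avoid $d$ weak factors of variance $s$. The correct hedge in one market is exposed to a weak factor of the other.

**Lemma 2.4.** *Let $r\ge4$ and $L\ge2$. Then $\Sigma_\pm\in\mathcal S(r,L)$ and $\|A(a_\pm)-A(f_2)\|\le2c_0\Delta$. Every portfolio satisfies $\max_\pm\mathcal E(\theta;\Sigma_\pm)\ge\min\{1,\lambda L\}/576$.*

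A coordinate of a uniform point on the unit sphere of $\mathbb R^d$ exceeds $\zeta$ in absolute value with probability at most $2\exp(-d\zeta^2/2)$ (Ball, 1997, Lemma 2.2). Hence, if $U$ is Haar distributed on the orthogonal group of $V_\pm$ and is the identity on $V_\pm^\perp$, then
$$
\mathsf P\big(|v_\pm^\top Uw|>\zeta\|P_{V_\pm}w\|\big)\le2\delta^{3/2}\le\delta/2\qquad\text{for }\zeta^2=12s/\varrho. \tag{5}
$$

Sections 3–5 work under the assumptions of Theorem 2.1. The lemmas are proved in the appendix.

## 3 Linear case

**Lemma 3.1.** *For a linear $(\Delta,\delta)$-pointwise map and $\lambda\in[\Delta,1]$, with probability at least $1-2\sqrt\delta$,*
$$
h^\top\Sigma h\lesssim\min\{1,\lambda+(\Delta^2\varrho)^{1/3}\}\,D^2 .
$$

For $\lambda=\psi_{\rm lin}$ the minimum is at most $2\lambda^3/\Delta^2$. Lemma 2.1 then gives $\mathcal E(\hat\theta;\Sigma)\lesssim L\psi_{\rm lin}$. When $L\psi_{\rm lin}>1$ we use the EW portfolio. This proves the upper bound on $\mathcal M_{\rm lin}$.

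**Proposition 3.1.** *We have $\mathcal M_{\rm lin}\gtrsim\min\{1,L\psi_{\rm lin}\}$ and $\mathcal M_{\rm unif}\gtrsim\min\{1,L\Delta\}$.*

*Proof.* Take $F_+=F_-=F$ in (4), and let $a_0(w)=(A(f_2)+sP_F)w$. This risk model omits one of the $d$ weak factors. By Lemma 2.4,
$$
\|a_0(w)-\Sigma_\pm w\|\le2c_0\Delta\|w\|+s|v_\pm^\top w| .
$$
If $\psi=\Delta$, then $s=c_0\Delta$ and every vector is accurate in both markets. Lemmas 2.3 and 2.4 give the bound on $\mathcal M_{\rm unif}$, and also the bound on $\mathcal M_{\rm lin}$ when $\psi_{\rm lin}=\Delta$.

Otherwise take $\psi=\psi_{\rm lin}$, so that $\psi^9\le\Delta^8\varrho$. Then $s^3\le c_0^3\Delta^2\varrho$ and $s\zeta\le4c_0\Delta$. Hence (5) implies (3), and the same two lemmas apply. ∎

## 4 Convex case

A linear map that is wrong in one direction is wrong along it everywhere. A convex function can confine its error to a thin region, which fixed portfolios rarely meet. This leads to a weaker bound.

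**Lemma 4.1.** *For a convex $(\Delta,\delta)$-pointwise map and $\lambda\in[\Delta,1]$, with probability at least $1-2\sqrt\delta$,*
$$
h^\top\Sigma h\lesssim\min\{1,\lambda+\sqrt{\lambda\varrho}\}\,D^2 .
$$

For $\lambda=\psi_{\rm cvx}$ the minimum is again at most $2\lambda^3/\Delta^2$, and the upper bound on $\mathcal M_{\rm cvx}$ follows as before.

For the lower bound, take $F_+\perp F_-$ in (4). For a vector $w$ write
$$
m_\pm=v_\pm^\top w,\qquad p_\pm=\|P_{F_\pm}w\|,\qquad u=\varepsilon f_2^\top w,
$$
and note that $m_-=m_++2u$. We keep only those tangent planes of each market's risk that do not conflict with the other market. Put
$$
\mathcal K_\pm=\{(\alpha,g,b)\in\mathbb R\times F_\pm\times\mathbb R:\ 8|\alpha b|\le\|g\|^2\},
$$
$$
J_\pm(w;\alpha,g,b)=\alpha m_\pm+g^\top w+16bu-\tfrac12\alpha^2-\tfrac12\|g\|^2-8b^2 ,
$$
and define
$$
R_0(w)=\tfrac12w^\top A(f_2)w-8su^2+s\max_\pm\max_{\mathcal K_\pm}J_\pm(w;\cdot). \tag{6}
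$$
The first two terms form a convex quadratic, because $8su^2=\frac\lambda2(f_2^\top w)^2$. The last term is a maximum of affine functions of $w$. Hence $R_0$ is convex. Each inner maximum is a quadratic minus a squared distance to a non-convex set, a device due to Asplund (1969).

**Lemma 4.2.** *Suppose that $\zeta^2\le1/9$ and $|m_+|\le\zeta\|P_{V_+}w\|$. Then every $a\in\partial R_0(w)$ satisfies*
$$
\|a-\Sigma_+w\|\le(2c_0\Delta+48s\varepsilon\zeta^2)\|w\|+15sp_- .
$$
*The same holds with the signs exchanged.*

The error $s\zeta$ of the linear example has become $s\varepsilon\zeta^2$, so a much stronger factor can be hidden.

**Proposition 4.1.** *We have $\mathcal M_{\rm cvx}\gtrsim\min\{1,L\psi_{\rm cvx}\}$.*

*Proof.* If $\psi_{\rm cvx}=\Delta$, use Proposition 3.1, since linear maps are convex. Otherwise take $\psi=\psi_{\rm cvx}$, so that $\psi^5\le\Delta^4\varrho$. With $\zeta$ from (5),
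$$
\zeta^2=\frac{12c_0\psi^3}{\Delta^2\varrho}\le12c_0\le\frac19,\qquad
s\varepsilon\zeta^2=\frac{3c_0^2\psi^5}{\Delta^3\varrho}\le3c_0^2\Delta .
$$
Let $a_0(w)$ be the element of $\partial R_0(w)$ of least norm.

Let $Z_+$ be the orthogonal complement of $\operatorname{span}(\mathbf e,f_0,\dots,f_3)\oplus F_+$. It contains $F_-$, and $\Sigma_+$ vanishes on it. Let $U_+$ act by independent Haar matrices on $V_+$ and on $Z_+$, and as the identity elsewhere. Then
$$
\mathsf E\|P_{F_-}U_+w\|^2\le d\|w\|^2/\dim Z_+ .
$$
For $N$ large enough, Markov's inequality gives $\|P_{F_-}U_+w\|\le\Delta\|w\|$ with probability at least $1-\delta/2$. Together with (5) and Lemma 4.2, this bounds the error at $U_+w$ by $(17c_0+144c_0^2)\Delta\|w\|$ with probability at least $1-\delta$.

The other market is symmetric, so (3) holds. Lemmas 2.3 and 2.4 finish the proof. ∎

## 5 General case

A robust mean estimator applied separately for each $w$ need not produce the gradient of any function. In this generality pointwise accuracy gives no rate at all.

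**Proposition 5.1.** *Let $\Delta,\delta\in(0,1]$. For every rule there are $\Sigma\in\mathcal S(2,2)$, in a sufficiently large dimension, and a $(\Delta,\delta)$-pointwise map such that $\mathsf P(\mathcal E\ge1/48)\ge1/4$.*

The example has four markets whose hedges differ by $O(\Delta)$. In high dimension a fixed portfolio reveals which market it belongs to, and the map answers accordingly. The rule sees all four answers and cannot choose between them.

Since the EW portfolio has $\mathcal E\le1$, this completes the proof of Theorem 2.1.

## 6 Dependent returns

So far the rule could see only $\hat a$. The linear example can also be built into the returns, and then it constrains every estimator. Write $\hat\Sigma=T^{-1}\sum_{i\le T}X_iX_i^\top$.

**Theorem 6.1.** *There is an absolute constant $C$ with the following property. Let $r\ge4$, $L\ge2$ and $T\ge r$. Consider the strictly stationary, centered sequences $(X_i)$ with covariance $\Sigma\in\mathcal S(r,L)$ such that, for every $w$ and every $t\in[1,T]$,*
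$$
\mathsf E(w^\top X_1)^4\le6(w^\top\Sigma w)^2,\qquad
\mathsf P\Big(\|\hat\Sigma w-\Sigma w\|>C\sqrt{\frac{r+t}T}\,\|w\|\Big)\le\exp(-t). \tag{7}
$$
*Over this class, the smallest excess risk that an estimator based on $X_1,\dots,X_T$ can guarantee with probability $4/5$ is of order*
$$
\min\{1,\ L(r/T)^{4/9}\}.
$$

The lower bound uses a conditionally Gaussian regime-switching model with $N\sim r^{2/3}T^{1/3}$ assets. In each regime one random combination of the weak factors is nearly dormant. For any fixed portfolio, its effect on $\hat\Sigma w$ stays within the Gaussian deviation bound (7).

## 7 Conclusion and discussion

The method of HKPZ separates estimation from optimization. We have found how much the optimization step needs to know. Under a uniform error bound, their Lemma 4.1 is optimal up to a constant. Under a pointwise bound, linear and convex estimators keep the rate $\Delta$ exactly when $\log(1/\delta)\gtrsim r/\Delta$, for small $\Delta$ and bounded $L$. For estimators with the accuracy (1), such a confidence level is too expensive, and the best exponents are $4/9$ and $2/5$. For unstructured estimators, uniformity cannot be dropped.

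Two questions remain. Our convex and general examples use many assets, and we have not determined the rates for a prescribed $N$. We also do not know the rate for convex estimators that satisfy (1) at all confidence levels simultaneously.

## A Proofs

### A.1 Proof of Lemma 2.1

Comparing $\theta_\lambda$ with $\theta^*$ gives $\mathcal E(\theta_\lambda;\Sigma)+\lambda\|\theta_\lambda\|^2\le\lambda L$. The first two claims follow.

By optimality, $\Sigma\theta_\lambda+\lambda\theta_\lambda$ is parallel to $\mathbf e$, and so is $\hat g+\lambda\hat\theta$ for some $\hat g\in\partial\hat R(\hat\theta)$. Put $y=\theta_\lambda+x$. Subgradients are monotone and $y-\hat\theta=x-h\perp\mathbf e$, so
$$
0\le(\hat a(y)-\hat g)^\top(x-h)=(\hat a(y)-\Sigma y)^\top(x-h)+(\Sigma x+\lambda h)^\top(x-h).
$$
This gives (2). For $x=0$ it yields $\lambda\|h\|\le\Delta\sqrt L$. ∎

### A.2 Proof of Lemma 2.2

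Let $\mathcal B$ be the set of inaccurate vectors. Let $\gamma_m$ be the law of $x_0+m+G$, where $G$ has distribution $\mathcal N(0,\nu^2P_V)$. By Fubini's theorem, $\mathsf E\gamma_0(\mathcal B)\le\delta$. Thus $\gamma_0(\mathcal B)\le\sqrt\delta$ with probability at least $1-\sqrt\delta$.

On this event the Cauchy–Schwarz inequality gives, for every admissible $m$,
$$
\gamma_m(\mathcal B)\le\gamma_0(\mathcal B)^{1/2}\exp\big(\|m\|^2/(2\nu^2)\big)\le\delta^{1/4}\exp(k/8)=\delta^{1/8}<0.32 .
$$
The condition $\xi^\top G\ge0$ holds with probability at least $1/2$. By Markov's inequality, each of the two quadratic conditions fails with probability at most $1/20$. Since $0.5-0.1-0.32>0$, some value of $G$ meets all the requirements. ∎

### A.3 Proofs of Lemmas 2.3 and 2.4

*Lemma 2.3.* For an index $j$ and an orthogonal matrix $O$ fixing $\mathbf e$, take $\Sigma=O\Sigma_jO^\top$ and $W=OU_j^\top$. Then $\Sigma=W\Sigma_jW^\top\in\mathcal S(r,L)$. The map $\hat a(w)=Wa_0(W^\top w)$ is $(\Delta,\delta)$-pointwise by (3).

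Now draw $j$ uniformly, and draw $O$ from the Haar measure on the stabilizer of $\mathbf e$. Then $W$ is independent of $j$. If $\theta$ is the output of the rule, $W^\top\theta$ is therefore independent of $j$ as well. Since $\mathcal E(\theta;\Sigma)=\mathcal E(W^\top\theta;\Sigma_j)$, the excess risk is at least $\rho$ with probability at least $1/n$. The same holds for some fixed $(j,O)$. ∎

*Lemma 2.4.* The matrix $\Sigma_\pm$ has three mutually orthogonal blocks. The first is $f_0^{\otimes2}$. The second has trace at most $\lambda(4+B^2)\le1$. The third has norm $s\le1$ and trace $sd\le r/2$. Hence $\|\Sigma_\pm\|=1$ and $\operatorname{Tr}(\Sigma_\pm)\le r$.

The part of $A(a)$ that depends on $a$ is $\lambda(2aa^\top-af_1^\top-f_1a^\top)$, and $\|a_\pm-f_2\|=\varepsilon$. Thus $\|A(a_\pm)-A(f_2)\|\le6\lambda\varepsilon\le2c_0\Delta$.

For a portfolio $\theta$, put $x=f_1^\top\theta$ and $\ell_\pm=a_\pm^\top\theta$. Then
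$$
\theta^\top\Sigma_\pm\theta=(f_0^\top\theta)^2+\lambda\big[(x-B)^2+(\ell_\pm-x)^2+\ell_\pm^2\big]+s\|P_{V_\pm}\theta\|^2 .
$$
The bracket is minimal at $x=2B/3$, $\ell_\pm=B/3$, and it exceeds its minimum by at least $(\ell_\pm-B/3)^2$. So
$$
\theta^*=\mathbf e+\frac{2B}3f_1+\frac{B}{3\|a_\pm\|^2}\,a_\pm
$$
is optimal, and $\|\theta^*\|^2\le1+B^2\le L$.

Finally, put $y=f_2^\top\theta$ and $y'=(1-\varepsilon^2)y$. We have $\ell_++\ell_-=2y'$ and $(v_--v_+)^\top\theta=2\varepsilon y$. Therefore
$$
\sum_\pm\mathcal E(\theta;\Sigma_\pm)\ge2\lambda\Big(y'-\frac B3\Big)^2+2s\varepsilon^2y^2\ge\frac\lambda8\Big[\Big(y'-\frac B3\Big)^2+y'^2\Big]\ge\frac{\lambda B^2}{144}.
$$
It remains to use $\lambda B^2=\min\{1,\lambda L\}/2$. ∎

### A.4 Proof of Lemma 3.1

Put $E=\hat\Sigma-\Sigma$ and $t=\max\{\Delta,(\Delta^2\varrho)^{1/3}\}$. Let $V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $t$. Its dimension is $d\le r/t$. Write $P=P_V$.

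We work on the event that $\theta_\lambda$ is accurate and that Lemma 2.2 holds with $x_0=0$ and $\nu=1$. It has probability at least $1-2\sqrt\delta$. On it, $h^\top\Sigma h\le\|h\|^2\le D^2$.

We first bound $\|EP\|$, and may assume $d\ge1$. Let $v\in V$ be a top right singular vector of $EP$. Lemma 2.2 with $m=\sqrt k\,v/2$ and $\xi=v$ gives an accurate $x\in V$ with
$$
v^\top x\ge\sqrt k/2,\qquad\|x\|\le\sqrt k/2+\sqrt{20d}.
$$
Since $\|EP\|\,v^\top x\le\|Ex\|\le\Delta\|x\|$, we obtain
$$
\|EP\|\le\Delta\big(1+9\sqrt{\varrho/t}\big)\le10t .
$$

Next, $(h-Ph)^\top\hat\Sigma(h-Ph)\ge0$, and $P$ commutes with $\Sigma$. Hence
$$
h^\top\hat\Sigma h\ge(2h-Ph)^\top\hat\Sigma Ph\ge(Ph)^\top\Sigma Ph-30t\|h\|^2\ge h^\top\Sigma h-31t\|h\|^2 .
$$
On the other hand, the two optimality conditions give
$$
h^\top\hat\Sigma h+\lambda\|h\|^2=-h^\top E\theta_\lambda\le\Delta\sqrt L\,D=\lambda D^2 .
$$
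Thus $h^\top\Sigma h\le(\lambda+31t)D^2$. The claim follows because $\Delta\le\lambda$. ∎

### A.5 Proof of Lemma 4.1

Let $H$ be the compression of $\Sigma$ to $\mathbf e^\perp$. Let $V\subset\mathbf e^\perp$ be spanned by the eigenvectors of $H$ with eigenvalues above $\lambda$, so that $d=\dim V\le r/\lambda$. Put
$$
P=P_V,\qquad\tau=\tfrac14\min\{1,\sqrt{\lambda/\varrho}\},\qquad\nu=2\tau D/\sqrt k .
$$
We work on the event that $\theta_\lambda$ is accurate and that Lemma 2.2 holds with $x_0=\theta_\lambda$. It has probability at least $1-2\sqrt\delta$. With $Q=(Ph)^\top\Sigma Ph$, we have $h^\top\Sigma h\le\min\{D^2,Q+\lambda D^2\}$.

Apply Lemma 2.2 with $\xi=\Sigma h$ and $m=\tau Ph$, which is admissible since $\|m\|\le\tau D$. We obtain $x=m+g$ such that $\theta_\lambda+x$ is accurate and
$$
\|g\|^2\le80\tau^2D^2\varrho/\lambda\le5D^2,\qquad g^\top\Sigma g\le80\tau^2\varrho D^2 .
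$$
Consequently,
$$
\|x\|\le3D,\qquad x^\top\Sigma h\ge\tau Q,\qquad x^\top\Sigma x\le2\tau^2Q+160\tau^2\varrho D^2 .
$$
The right side of (2) is at most $\Delta\cdot4\sqrt L\cdot4D=16\lambda D^2$. Also $\lambda h^\top(h-x)\ge-3\lambda D^2$. Hence (2) yields
$$
\tau(1-2\tau)Q\le160\tau^2\varrho D^2+19\lambda D^2 .
$$
Since $\tau\le1/4$, we conclude that $Q\lesssim(\tau\varrho+\lambda/\tau)D^2\lesssim(\lambda+\sqrt{\lambda\varrho})D^2$. ∎

### A.6 Proof of Lemma 4.2

For $w$ in a bounded set, the maximum in (6) can be restricted to a compact set of parameters. By Danskin's theorem, $\partial R_0(w)$ is the convex hull of the vectors
$$
A(f_2)w+s\big[\alpha v_\sigma+g+16\varepsilon(b-u)f_2\big],
$$
where the sign $\sigma$ and the point $(\alpha,g,b)\in\mathcal K_\sigma$ attain the maximum.

Put $g_+=P_{F_+}w$, so that $\Sigma_+w=A(a_+)w+s(m_+v_++g_+)$. By Lemma 2.4 and $16\varepsilon\le4$, it suffices to show that every maximizer satisfies
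$$
\|\alpha v_\sigma-m_+v_+\|+\|g-g_+\|+4|b-u|\le48\varepsilon\zeta^2\|w\|+15p_- . \tag{8}
$$
The hypothesis $m_+^2\le\zeta^2(m_+^2+p_+^2)$ gives both $m_+^2\le2\zeta^2p_+^2$ and $m_+^2\le p_+^2/8$.

*Case $\sigma=+$.* Completing the square,
$$
J_+=\tfrac12(m_+^2+p_+^2)+8u^2-\tfrac12\big[(\alpha-m_+)^2+\|g-g_+\|^2+16(b-u)^2\big].
$$
If $(m_+,g_+,u)\in\mathcal K_+$, the bracket vanishes at the maximizer, and so does the left side of (8).

Otherwise $p_+^2<8|m_+u|$. Then $m_+^2\le16\zeta^2|m_+u|$, which gives $|m_+|\le16\varepsilon\zeta^2\|w\|$. The point $(0,g_+,u)$ belongs to $\mathcal K_+$, so the bracket at the maximizer is at most $m_+^2$. The left side of (8) is therefore at most $3|m_+|$, as required.

*Case $\sigma=-$.* Using $m_-=m_++2u$ and $8|\alpha b|\le\|g\|^2$,
$$
\alpha m_-\le|\alpha m_+|+2|\alpha b|+2|\alpha||b-u|
\le\Big(\frac{\alpha^2}8+2m_+^2\Big)+\frac{\|g\|^2}4+\Big(\frac{\alpha^2}4+4(b-u)^2\Big).
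$$
Moreover, $g^\top w\le\|g\|^2/8+2p_-^2$. Therefore
$$
J_--8u^2\le2m_+^2+2p_-^2-\frac{\alpha^2+\|g\|^2}8-4(b-u)^2 .
$$
The left side is at least $p_+^2/2$, by comparison with $(0,g_+,u)\in\mathcal K_+$. Since $2m_+^2\le p_+^2/4$, we get
$$
\frac{p_+^2}4+\frac{\alpha^2+\|g\|^2}8+4(b-u)^2\le2p_-^2 .
$$
Thus $p_+\le3p_-$, $|m_+|\le p_-$, $|\alpha|\le4p_-$, $\|g\|\le4p_-$ and $4|b-u|\le3p_-$. Adding these five bounds proves (8).

The argument with the signs exchanged is identical. ∎

### A.7 Proof of Proposition 5.1

Let $\mathbf e,f_0,\dots,f_3$ be orthonormal and put $\varepsilon=\Delta/10$. With $(z_1,z_2,z_3,z_4)=(f_2,f_3,-f_2,-f_3)$, define
$$
a_j=\sqrt{1-\varepsilon^2}\,f_1+\varepsilon z_j,\qquad
\Sigma_j=f_0^{\otimes2}+\tfrac13\big[(\mathbf e-a_j)^{\otimes2}+\mathbb 1\{j\text{ even}\}\,a_j^{\otimes2}\big].
$$
An optimal portfolio is $\mathbf e+y_j^*a_j$, where $y_j^*=1$ for odd $j$ and $y_j^*=1/2$ for even $j$. Hence $\Sigma_j\in\mathcal S(2,2)$, and $\mathcal E(\theta;\Sigma_j)\ge(a_j^\top\theta-y_j^*)^2/3$.

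We have $a_1+a_3=a_2+a_4$, while $y_1^*+y_3^*-y_2^*-y_4^*=1$. So every portfolio has $|a_j^\top\theta-y_j^*|\ge1/4$ for some $j$, and $\max_j\mathcal E(\theta;\Sigma_j)\ge1/48$.

Define $a_0(w)=\Sigma_{i(w)}w$, where $i(w)$ is the first index that maximizes $|a_i^\top w|$. Let $U_j$ be Haar distributed among the orthogonal matrices fixing $\mathbf e$, $f_0$ and $a_j$. We verify (3) for a unit vector $w$, which suffices by homogeneity. Write $w'=U_jw$ and $y=a_j^\top w$.

For $i\ne j$ we have $a_i=\beta_ia_j+b_i$, with $0\le\beta_i\le1-\varepsilon^2$ and $b_i\perp\mathbf e,f_0,a_j$. Since $\mathsf E(b_i^\top w')^2\le1/(N-3)$, for large $N$ all three numbers $|b_i^\top w'|$ are below $\varepsilon^3$ with probability at least $1-\delta$. On this event,
$$
|a_i^\top w'|<(1-\varepsilon^2)|y|+\varepsilon^3\qquad(i\ne j).
$$
If $|y|\ge\varepsilon$, then $i(w')=j$ and the error is zero. If $|y|<\varepsilon$, then $|a_i^\top w'|\le\varepsilon$ for all $i$, and
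$$
\|\Sigma_iw'-\Sigma_jw'\|\le\tfrac13\big[\|a_i-a_j\|+2(1+\sqrt2)\varepsilon\big]\le3\varepsilon\le\Delta .
$$
Lemma 2.3 with $n=4$ completes the proof. ∎

### A.8 Proof of Theorem 6.1

*Upper bound.* If $T/r$ is bounded by a constant, the EW portfolio suffices. Otherwise use (7) with $t=\max\{r,10\}$. Then $\hat\Sigma$ is a linear pointwise map with $\Delta\sim\sqrt{r/T}$, $\delta\le10^{-4}$ and $\varrho\le1$. Theorem 2.1 gives the claim.

*The process.* Use (4) with
$$
\Delta=\sqrt{r/T},\qquad\psi=\Delta^{8/9},\qquad F_+=F_-=F,\qquad N=d+4 .
$$
Then $s=c_0\Delta^{2/3}$. Put
$$
\Gamma=A(f_2)+s'P_F,\qquad s'=\frac{sd-2\lambda\varepsilon^2}{d-1}\in[s,\,s+2s/d].
$$
Fix a sign $\sigma$. Divide time into blocks of length $2T$, with a uniformly random shift. For each block draw an independent Haar matrix $U$ on $V_\sigma$, extended by the identity. Within the block let $X_i=UY_i$, where the $Y_i$ are i.i.d. $\mathcal N(0,\Gamma)$. This sequence is centered and strictly stationary.

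*Covariance and kurtosis.* Averaging $U\Gamma U^\top$ over $U$ removes the cross terms between $V_\sigma$ and $V_\sigma^\perp$. The compression of $\Gamma$ to $V_\sigma^\perp$ is $A(a_\sigma)$. Its trace on $V_\sigma$ is $2\lambda\varepsilon^2+s'(d-1)=sd$. Hence the covariance of $X_i$ is $\Sigma_\sigma$.

From $f_2=a_\sigma-\sigma\varepsilon v_\sigma$ we get $A(f_2)\preceq2A(a_\sigma)+4\lambda\varepsilon^2v_\sigma^{\otimes2}$. Thus $\Gamma\preceq2\Sigma_\sigma$, and also $U\Gamma U^\top\preceq2\Sigma_\sigma$. Conditional Gaussianity gives
$$
\mathsf E(w^\top X_i)^4=3\,\mathsf E(w^\top U\Gamma U^\top w)^2\le6(w^\top\Sigma_\sigma w)^2 .
$$

*The deviation bound.* The sample meets at most two blocks. Koltchinskii and Lounici (2017) show that for $n$ i.i.d. $\mathcal N(0,\Gamma)$ vectors and $t\ge1$, with probability at least $1-\exp(-t)$,
$$
\Big\|\sum_{i\le n}(Y_iY_i^\top-\Gamma)\Big\|\lesssim\sqrt{n\|\Gamma\|(\operatorname{Tr}\Gamma+t\|\Gamma\|)}+\operatorname{Tr}\Gamma+t\|\Gamma\| .
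$$
For $n,r\le T$ and $t\lesssim T$, the right side is at most a constant times $\sqrt{T(r+t)}$.

It remains to compare the covariance of a regime with $\Sigma_\sigma$. By Lemma 2.4,
$$
\|(U\Gamma U^\top-\Sigma_\sigma)w\|\le(2c_0\Delta+2s/d)\|w\|+s|v_\sigma^\top U^\top w| .
$$
We have $s/\sqrt d\le2s^{3/2}/\sqrt r\le2/\sqrt T$. By the spherical tail bound stated before (5), the right side is therefore at most a constant times $\sqrt{(r+t)/T}\,\|w\|$, with probability at least $1-\exp(-t)$. Applying both estimates to both blocks, with $t+\log4$ in place of $t$, proves (7).

*Lower bound.* For an orthogonal matrix $O$ fixing $\mathbf e$, the sequence $(OX_i)$ belongs to the same class. Draw $\sigma$ uniformly and $O$ from the Haar measure on these matrices. With probability more than $1/2$, independently of $(\sigma,O)$, the sample lies in a single block.

On this event the observations are $WY_1,\dots,WY_T$, where $W=OU$ is independent of $\sigma$. The true covariance is $W\Sigma_\sigma W^\top$. For any estimator $\theta$, the vector $W^\top\theta$ is therefore independent of $\sigma$ on this event. By Lemma 2.4,
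$$
\mathcal E\ge\frac1{576}\min\{1,\ c_0L(r/T)^{4/9}\}
$$
with conditional probability at least $1/2$. Hence this inequality holds with probability at least $1/4$ for some fixed $(\sigma,O)$. ∎
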